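\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2cm]{geometry}

\def\ab{{\bm a}} \def\bb{{\bm b}} \def\Xb{{\bm X}} \def\etab{{\bm\eta}}
\def\XX{\mathbb X} \def\YY{\mathbb Y} \def\I{\mathcal I} \def\one{\mathbf 1}
\def\E{\operatorname{E}} \def\PP{\operatorname{P}} \def\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Beyond the Mahalanobis distance: sharp thresholds for exact anomaly detection in high-dimensional Gaussian data with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact detection of about $n^{1-\beta}$ shifted observations in a centered Gaussian sample of size $n$ whose covariance $\Sigma=LL^\top$ is unknown and unrestricted. The dimension $p$ is at least proportional to $n$ and may be arbitrarily larger. For a common shift $\ab$, we show that the sharp detection boundary is given by a weighted $\ell_4$-norm of the block-averaged Cholesky coordinates $L^{-1}\ab$, under a regularity condition that is automatic if $\limsup p/n<1$. Above the boundary, one tuning-free exhaustive scan has vanishing Hamming risk. Below it, the risk of every procedure diverges in the worst case over $\Sigma$, even if the block averages are known. For independent shifts $N_p(\bm0,\tau_i\Sigma)$, we find the sharp boundary whenever $p/\log n\to\infty$, and attain it by a convex program. For these shifts, and for evenly spread common shifts, every affine invariant detector needs a strictly stronger signal if $p/n\to\gamma\in(0,1)$, and fails at every signal strength if $p\ge n$.
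\end{abstract}

\bigskip
\noindent\textit{Keywords:} exact anomaly detection, Hamming risk, unknown covariance, Cholesky factor, affine invariance, high dimension

\section{Introduction}

A multivariate observation is usually declared anomalous when its Mahalanobis distance is large. The classical rules \cite{Barnett,Siotani} and their versions with robust equivariant covariance estimators are all affine invariant: a nonsingular linear change of the variables does not alter their output. This looks like the natural requirement when nothing is known about the covariance matrix. We show that in high dimension it has a first-order cost, and we determine what can be achieved without it.

Our criterion is exact detection, meaning that the expected number of misclassified observations tends to zero. For $s=n^{1-\beta}$ shifted entries in a standard normal sample, the critical shift is $\sqrt{2\log n}\,(1+\sqrt{1-\beta})$ \cite{Butucea}. Tur\v{c}i\v{c}ov\'a and Martinkov\'a \cite{TM} took the problem to a fixed dimension $p$ with unknown covariance $\Sigma=LL^\top$. They threshold the $\ell_1$-norm of the Cholesky residuals and measure a shift $\ab$ by $\|L^{-1}\ab\|_1$. Their lower bound needs a restriction on $p$, which they attribute to the accumulation of many weak components. Their work leads to two questions. Which function of $L^{-1}\ab$ decides detectability when there are many weak components? And is anything gained by Cholesky coordinates, which are not affine invariant?

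With isotropic noise, exact recovery in high dimension has been studied for balanced mixtures \cite{Ndaoud} and for sparse groups \cite{BMNT}. With unknown covariance, the threshold for balanced mixtures was obtained in \cite{Davis} for $p\log n=o(n)$, by an affine invariant method. In testing problems, invariant procedures lose power as $p$ approaches $n$ \cite{Bai} and are trivial for $p\ge n$ \cite{Hoff}. The remedies include projection onto $n/2$ dimensions \cite{Lopes} and, under assumptions on the spectrum of $\Sigma$, optimized shrinkage \cite{Robinson}. These works do not give limits of exact detection with unrestricted $\Sigma$ and $p$ of order $n$ or larger.

We answer both questions for $\liminf p/n>0$. Let $\bar b_j$ be the root mean square of the coordinates of $L^{-1}\ab$ over a block of indices containing $j$. Unless the shift is concentrated at indices just below $n$, the boundary of exact detection is
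\[
s\sum_{j\le p\wedge n}\Bigl(1-\frac jn\Bigr)^2\,\bar b_j^{\,4}
\;=\;\max\bigl\{2(1+\sqrt{1-\beta})^2,\ 4\beta\bigr\}\log n .
\]
It is sharp, in the worst case over $\Sigma$, for each profile $(\bar b_j)$ separately. A single detector attains it for all such profiles and all $\beta$, though by an exhaustive search. For $p/n\to\gamma\in(0,1)$, this yields the minimax boundary for the $\ell_1$ criterion of \cite{TM}, which no affine invariant detector attains. We also treat independent Gaussian shifts with covariance proportional to $\Sigma$, which is the variance-inflation model of \cite{Ferguson}. There the sharp boundary is attained by a convex program, however large the anomalies are. In both models, exact detection remains possible for $p>n$ with no assumption on $\Sigma$.

Several ideas are borrowed. That triangular invariance can improve on affine invariance is due to Stein (see \cite{JS} and \cite[Example~6.5]{Eaton}), and treating the variables one at a time goes back to step-down tests \cite{Roy}. Fourth powers and weighted quadratic statistics are familiar from minimax testing \cite{Ingster}. The two constants in the maximum, and the scheme of rough recovery followed by refinement, are those of hidden community recovery \cite{HWX}. The convex program is modeled on Tyler's estimator \cite{Tyler}, whose weights were analyzed in high dimension in \cite{ZCS}.

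Section~\ref{sec:methods} defines the detectors and states the main results (Theorems~\ref{th:up}--\ref{th:low2}). Section~\ref{sec:comp} compares them with affine invariant rules, and Section~\ref{sec:disc} is a discussion. All proofs are in the Appendix.

\section{Methods}\label{sec:methods}

As in \cite{TM}, we observe
\begin{equation}\label{model}
\Xb_i=\eta_i\ab+\bm\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\eta_i\in\{0,1\}$ and the $\bm\varepsilon_i\sim N_p(\bm0,\Sigma)$ are independent. The shift $\ab$ and the matrix $\Sigma>0$ are unknown, and they and $p$ may depend on $n$. Let $L$ be the lower triangular Cholesky factor of $\Sigma$, let $\bb=L^{-1}\ab$, and let $\XX$ be the $n\times p$ data matrix. A \emph{detector} is an estimator $\tilde\etab(\XX)\in\{0,1\}^n$, and its Hamming risk is $\E|\tilde\etab-\etab|$, where $|\cdot|$ is the $\ell_1$-norm. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put
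\begin{equation}\label{def:d}
m=\min(p,n-1),\qquad \omega_j=\frac{(n-j)(n-j+1)}{n^2},\qquad
d=\sum_{j=1}^m\omega_j\sim\frac n3\Bigl\{1-\Bigl(1-\frac mn\Bigr)^3\Bigr\}.
\end{equation}
Note that $m/8\le d\le m$.

\subsection{Affine invariant detectors}\label{sec:aff}

Since the mean is known, we call a detector \emph{affine invariant} if $\tilde\etab(\XX B)=\tilde\etab(\XX)$ for every nonsingular $B$. The risk of such a detector in model (\ref{model}) depends on $(\ab,\Sigma)$ only through the Mahalanobis length $\|\bb\|$. If $p\ge n$, the matrices of full rank form a single orbit. An affine invariant detector is then almost surely constant, and cannot be exact.

\subsection{The exact detection boundary for a common shift}\label{sec:common}

\paragraph*{Sparsity conditions}
Fix $\beta\in(0,1)$ and $c_1>1$, and let $s=\lfloor n^{1-\beta}\rfloor$. We use the classes
\[
H_{n,\beta}=\{\etab:|\etab|\le c_1s\},\qquad H^\pm_{n,\beta}=\{\etab:s\le|\etab|\le c_1s\},
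\]
and the constants $\vartheta=(1+\sqrt{1-\beta})^{-1}$ and $\kappa=\max\{2/\vartheta^2,\,4\beta\}$.

\paragraph*{Signal strength}
Split $\{1,\dots,m\}$ into $G=\lceil\sqrt{\log n}\,\rceil$ consecutive blocks whose lengths differ by at most one. For $j\le m$, let $\bar b_j$ be the root mean square of the coordinates of $\bb$ in the block containing $j$. For $j>m$, let $\bar b_j=|b_j|$. Define
\[
\I(\bb)=\sum_{j=1}^m\omega_j\bar b_j^{\,4}.
\]
For a fixed constant $K$, we assume
\begin{itemize}
\item[(A)] $\sum_{j\le m}\bar b_j^{\,4}\le K\,\I(\bb)$.
\end{itemize}
This only prevents the sum from being dominated by indices $j=n-o(n)$. If $\limsup p/n<1$, it holds for all $\bb$ with one $K$.

\paragraph*{Cholesky residuals}
Let $\Xb_i^{(j)}$ consist of the first $j$ coordinates of $\Xb_i$, and let $\hat L$ be the Cholesky factor of $\sum_i\Xb_i^{(m)}\Xb_i^{(m)\top}$. The matrix with rows $(\hat L^{-1}\Xb_i^{(m)})^\top$ has orthonormal columns $q_1,\dots,q_m\in\mathbb R^n$. The matrix $\Pi_j=I-\sum_{k\le j}q_kq_k^\top$ projects onto the orthogonal complement of the first $j$ columns of $\XX$. For weights $\pi\in[0,1]^m$, put
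\begin{equation}\label{def:M}
M_\pi=\sum_{j=1}^m\pi_j\bigl\{(n-j+1)q_jq_j^\top-\Pi_{j-1}\bigr\},\qquad
d_\pi=\sum_{j=1}^m\omega_j\pi_j^2,\qquad W_\pi=M_\pi/\sqrt{d_\pi}.
\end{equation}
Let $\mathcal W$ be the set of $\pi$ that are constant on the blocks, take values in $\{0,1/G,\dots,1\}$, and satisfy $d_\pi\ge n/G^2$.

\paragraph*{Asymptotically exact anomaly detection}
Write $\one_{S'}$ for the indicator vector of a set $S'$, and let $\mathcal E(k)=k\log(en/k)+5\log n$. The detector has two steps.
\begin{enumerate}
\item Among the sets with $1\le|S'|\le n/\log^3n$, let $\hat S$ maximize
\[
\max_{\pi\in\mathcal W}\ \frac{\one_{S'}^\top W_\pi\one_{S'}}{|S'|\sqrt{\mathcal E(|S'|)}}.
\]
\item Put $\hat\vartheta=\{1+(\log|\hat S|/\log n)^{1/2}\}^{-1}$. Among the sets with $|S'\triangle\hat S|\le G^{-1/3}|\hat S|$, choose one that maximizes
\[
\max_{\pi\in\mathcal W}\ |S'|^{-2\hat\vartheta}\,\one_{S'}^\top W_\pi\one_{S'},
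\]
and let $\hat\etab$ be its indicator.
\end{enumerate}
Neither step uses $\beta$, $K$, $\ab$ or $\Sigma$.

\begin{theorem}\label{th:up}
Let $\liminf p/n>0$ and fix $\epsilon>0$. Then $\sup_{\etab\in H^\pm_{n,\beta}}\E|\hat\etab-\etab|\to0$, uniformly over all $(\ab,\Sigma)$ that satisfy {\rm(A)} and
\[
s\,\I(\bb)\ge(1+\epsilon)\,\kappa\log n .
\]
\end{theorem}

The next theorem shows that this condition cannot be weakened for any profile satisfying (A). Let $\mathcal C(\bb)$ be the set of pairs $(\ab,\Sigma)$ with $|(L^{-1}\ab)_j|=\bar b_j$ for all $j$. They all have the same block averages and the same Mahalanobis length as $\bb$.

\begin{theorem}\label{th:low}
Let $\liminf p/n>0$ and fix $\epsilon\in(0,1)$. If $\bb=\bb(n)$ satisfies {\rm(A)} and $s\,\I(\bb)\le(1-\epsilon)\,\kappa\log n$, then
\[
\inf_{\tilde\etab}\ \sup_{\etab\in H^\pm_{n,\beta}}\ \sup_{(\ab,\Sigma)\in\mathcal C(\bb)}\E|\tilde\etab-\etab|\to\infty,
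\]
where the infimum is over all detectors, including those that depend on $\beta$ and $\bb$.
\end{theorem}

\begin{remark}
For $p\ge n$, the Mahalanobis length alone guarantees nothing. If $\bb$ is supported on the indices $j\ge n$, then $\I(\bb)=0$, and Theorem~\ref{th:low} applies however large $\bb$ is. Corollary~\ref{cor:even} below shows that such directions are exceptional.
\end{remark}

\subsection{The exact detection boundary for individual shifts}\label{sec:indiv}

Transient errors need not share a direction. Suppose now that anomaly $i$ has its own independent shift $\ab_i\sim N_p(\bm0,\tau_i\Sigma)$, so that
\begin{equation}\label{model2}
\Xb_i\sim N_p\bigl(\bm0,(1+\eta_i\tau_i)\Sigma\bigr)\quad\text{independently},\qquad \tau_i\ge\tau=\tau(n).
\end{equation}
Put $\nu_j=2$ for $j<m$ and $\nu_m=n-m+1$. Let $\hat\theta\in\mathbb R^n$ minimize the convex function
\begin{equation}\label{def:Psi}
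\Psi(\theta)=m\sum_{i=1}^n\theta_i+\sum_{j=1}^m\nu_j\log\det\Bigl(\sum_{i=1}^ne^{-\theta_i}\Xb_i^{(j)}\Xb_i^{(j)\top}\Bigr).
\end{equation}
One Cholesky factorization gives both $\Psi$ and its gradient. For $p<n$, the equation $\nabla\Psi=0$ is Tyler's equation with the sample covariance replaced by the triangular estimator of James and Stein \cite{JS}. With $\lambda=\sqrt{\log n/d}$ and $\delta=(\lambda+1/\sqrt{\log n})^{1/2}$, define
\begin{equation}\label{def:check}
\check\eta_i=\one\bigl(\hat\theta_i-\operatorname{median}(\hat\theta)>2(1+\delta)\lambda\bigr),
\end{equation}
and set $\check\etab=\bm0$ if there is no minimizer. Multiplying $\Xb_i$ by $e^{t/2}$ just adds $t$ to $\hat\theta_i$, so large anomalies cannot mask small ones.

\begin{theorem}\label{th:up2}
In model (\ref{model2}), let $p/\log n\to\infty$ and $\liminf\tau\sqrt{d/\log n}>2(1+\sqrt{1-\beta})$. Then $\E|\check\etab-\etab|\to0$, uniformly over $\etab\in H_{n,\beta}$, $\Sigma>0$ and $\tau_i\ge\tau$.
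\end{theorem}

\begin{theorem}\label{th:low2}
In model (\ref{model2}) with all $\tau_i=\tau$, let $p/\log n\to\infty$ and $\limsup\tau\sqrt{d/\log n}<2(1+\sqrt{1-\beta})$. Then
\[
\inf_{\tilde\etab}\ \sup_{\etab\in H^\pm_{n,\beta}}\ \sup_{\Sigma>0}\E|\tilde\etab-\etab|\to\infty .
\]
If $p/n\to\gamma\in(0,1)$ and the infimum is restricted to affine invariant detectors, the same holds with $d$ replaced by the smaller number $p(1-\gamma)$.
\end{theorem}

\section{Methods comparison}\label{sec:comp}

Call $\bb$ \emph{evenly spread} if $\bar b_j^{\,2}=(1+o(1))\|\bb\|^2/p$ uniformly in $j\le m$. When $\liminf p/n>0$, chi-square concentration shows that all but a vanishing fraction of the directions of $\bb$ have this property.

\begin{corollary}\label{cor:even}
In model (\ref{model}), put $\tau=\|\bb\|^2/p$.
\begin{itemize}
\item[(i)] If $\liminf p/n>0$, $\bb$ is evenly spread and $\liminf s\tau^2d/\log n>\kappa$, then $\hat\etab$ is exact on $H^\pm_{n,\beta}$.
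\item[(ii)] If $p/n\to\gamma\in(0,1)$ and $\limsup s\tau^2p(1-\gamma)/\log n<\kappa$, then the maximum risk over $H^\pm_{n,\beta}$ of every affine invariant detector tends to infinity.
\end{itemize}
\end{corollary}

Thus, in both models, the data are worth $d$ variables, of which an affine invariant detector can use at most $p(1-\gamma)$. The difference is asymptotically $n\gamma^3/3$. For $p\ge n$ we have $d\sim n/3$. An affine invariant rule applied to a fixed subset of $\gamma'n$ variables reaches at most $\gamma'(1-\gamma')n\le n/4$.

We next return to the criterion of \cite{TM}.

\begin{corollary}\label{cor:l1}
In model (\ref{model}), let $p/n\to\gamma\in(0,1)$. Fix $r>0$, and consider all $\etab\in H^\pm_{n,\beta}$ and all $(\ab,\Sigma)$ with
\[
\|L^{-1}\ab\|_1^4\ge r\,\kappa\,n^3\log n/s .
\]
Put $r_*=27\{1-(1-\gamma)^{1/3}\}^3$. If $r>r_*$, the maximum risk of $\hat\etab$ tends to zero. If $r<r_*$, the maximum risk of every detector tends to infinity. For affine invariant detectors, it tends to infinity whenever $r<\gamma^3/(1-\gamma)$, and this number exceeds $r_*$.
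\end{corollary}

\begin{remark}
The $\ell_1$ boundary of \cite{TM} for fixed $p$ must also be read in this minimax sense. If $\bb$ is a multiple of the first basis vector, the univariate rule succeeds with a shift that is $\sqrt p$ times smaller.
\end{remark}

Table~\ref{tab} evaluates these formulas. The loss of affine invariant rules is unbounded as $\gamma\to1$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\toprule
$\gamma$ & 0.5 & 0.75 & 0.9 & 0.99 & $p\ge n$\\
\midrule
$\lim d/n$ & 0.292 & 0.328 & 0.333 & 0.333 & 0.333\\
affine invariant, at most & 0.250 & 0.188 & 0.090 & 0.010 & 0\\
\midrule
$\ell_1$ constant $r_*$ & 0.237 & 1.37 & 4.15 & 13.0 & --\\
affine invariant, at least & 0.250 & 1.69 & 7.29 & 97.0 & --\\
\bottomrule
\end{tabular}
\caption{Limiting effective number of variables divided by $n$ (larger is better), and the constant in the $\ell_1$ boundary (smaller is better).}
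\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The Cholesky coordinates of \cite{TM} matter in high dimension. The $j$th variable can be used only after the preceding ones have been regressed out, which leaves a fraction $1-j/n$ of the sample and produces the weight $\omega_j$. An affine invariant rule cannot tell early coordinates from late ones, so it performs in every direction as it does in the worst one. The theorems hold for any ordering of the variables that is fixed in advance.

The results have limitations. The scan of Section~\ref{sec:common} takes superpolynomial time, and we do not claim that its boundary can be attained efficiently. The lower bounds for general detectors use covariance matrices with unbounded condition number, so prior knowledge about $\Sigma$ may lower the boundaries. All statements are asymptotic and assume independent Gaussian noise with known mean. They apply to the innovations of a vector autoregression with known coefficients, but we have not analyzed the effect of estimating the coefficients.

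\appendix

\section{Auxiliary results}

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line. Let $Z$ be an $n\times p$ matrix of independent $N(0,1)$ variables, and let $e_i$ be the basis vectors of $\mathbb R^n$. Right multiplication of the data by a nonsingular upper triangular matrix does not change the projections $\Pi_j$. In model (\ref{model}), they can therefore be computed from $\YY=\XX L^{-\top}=\etab\bb^\top+Z$. Left multiplication by an orthogonal matrix $O$ replaces $\Pi_j$ by $O\Pi_jO^\top$.

The matrices in braces in (\ref{def:M}) have trace zero and squared Frobenius norms $n^2\omega_j$, and they are orthogonal in the Frobenius inner product. With $\pi_{m+1}=0$, the eigenvalues of $M_\pi$ are
\begin{equation}\label{eig}
(n-j+1)\pi_j-\textstyle\sum_{k\le j}\pi_k,\qquad j=1,\dots,m+1,
\end{equation}
on $q_1,\dots,q_m$ and on the range of $\Pi_m$, respectively. Hence
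\begin{equation}\label{norms}
\tr M_\pi=0,\qquad\|M_\pi\|_F^2=n^2d_\pi,\qquad\|M_\pi\|\le n .
\end{equation}

\begin{lemma}\label{lem:sphere}
Let $\zeta$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$. Let $y\in\mathbb R^k$, let $B$ be symmetric, and put $V=\|y\|^2/(k-1)+2\|B\|_F^2/k^2$. For all $x>0$,
\[
\PP\bigl(y^\top\zeta+\zeta^\top B\zeta>\tr B/k+\sqrt{2Vx}+2\|B\|x/k\bigr)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=g/\|g\|$ with $g\sim N_k(0,I)$. The statistic is the conditional expectation, given $\zeta$, of $y^\top g/\E\|g\|+g^\top Bg/k$, and $(\E\|g\|)^2\ge k-1$. Apply Jensen's inequality, diagonalize $B$, and use, for $g_1\sim N(0,1)$ and $0\le2t|\mu|<1$,
\[
\log\E e^{t(y_1g_1+\mu g_1^2-\mu)}=\frac{t^2y_1^2}{2(1-2t\mu)}-t\mu-\frac12\log(1-2t\mu)\le\frac{t^2(y_1^2+2\mu^2)}{2(1-2t|\mu|)}.
\]
The centered statistic is thus sub-gamma with variance factor $V$ and scale $2\|B\|/k$. The tail bound follows from \cite[Section~2.4]{BLM}.
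\end{proof}

\begin{lemma}\label{lem:proj}
Compute $\Pi_j$ from $x\bb^\top+Z$, where $x\in\mathbb R^n\setminus\{0\}$. Put $u=x/\|x\|$ and $\Lambda_j=\|x\|^2\sum_{k\le j}b_k^2$, and let $u'\perp u$ be a unit vector. With probability $1-O(n^{-3})$, for all $j\le m$,
\[
\Bigl|u^\top\Pi_ju-\frac{n-j}{n+\Lambda_j}\Bigr|+\Bigl|u'^\top\Pi_ju'-\frac{n-j}{n}\Bigr|+|u^\top\Pi_ju'|\le C\sqrt{\frac{\log n}n}.
\]
The constants are absolute.
\end{lemma}

\begin{proof}
Rotate $u$ to $e_1$. The law of Hotelling's statistic \cite[Theorem~5.2.2]{Anderson} shows that $u^\top\Pi_ju$ is distributed as $\chi^2_{n-j}/\{\chi^2_{n-j}+\chi^2_j(\Lambda_j)\}$, with independent central and noncentral terms. By Gaussian concentration, with probability $1-O(n^{-4})$ the numerator is $n-j+O(\sqrt{n\log n})$ and the denominator is $(n+\Lambda_j)\{1+O(\sqrt{\log n/n})\}$. The law of the data is invariant under orthogonal maps that fix $u$. For the other two terms, we may therefore take $u'$ uniform on the sphere of $u^\perp$, independently of $\Pi_j$, and apply Lemma~\ref{lem:sphere}.
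\end{proof}

The next lemma is the Hunt--Stein argument in the form that we need. Detectors with values in $[0,1]^n$ are read as randomized.

\begin{lemma}\label{lem:HS}
For each $\etab$, let $\YY_\etab$ be a random $n\times p$ matrix with a Lebesgue density. For every detector $\psi$, there is a randomized detector $\bar\psi$ that depends only on $\Pi_1,\dots,\Pi_m$ and satisfies
\[
\E|\bar\psi(\YY_\etab)-\etab|\le\sup_U\E|\psi(\YY_\etab U)-\etab|\quad\text{for all }\etab,
\]
where $U$ ranges over the nonsingular upper triangular matrices.
\end{lemma}

\begin{proof}
The weak$^*$ closed convex hull of the functions $\psi(\cdot\,U)$ in $L^\infty$ is compact, and the triangular group acts on it by continuous affine maps. This group is solvable. The Markov--Kakutani theorem, applied along its derived series, gives a common fixed point $\bar\psi$. The risk at $\etab$ is affine and weak$^*$ continuous in the detector, which proves the inequality. An almost invariant function agrees almost everywhere with an invariant one \cite[Theorem~6.5.1]{LR}. Finally, consider matrices whose first $\min(n,p)$ columns are linearly independent. Two of them with the same $\Pi_1,\dots,\Pi_m$ differ by a right factor $U$.
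\end{proof}

Let $b_1,\dots,b_m$ now be independent and random. Either all are of the form $\pm\sqrt{t_j}$ with fair signs, or all are $N(0,t_j)$. For $x\in\mathbb R^n$, let $y_j=b_jx+z_j$ be the columns of $x\bb^\top+Z$. Let $Q_x$ be the law of the Gram--Schmidt residuals $(\Pi_{j-1}y_j)_{j\le m}$. These residuals determine $\Pi_1,\dots,\Pi_m$.

\begin{lemma}\label{lem:two}
Let $x\ne0$, $x'\in\mathbb R^n$ and $R=\max(\|x\|,\|x'\|)$. Suppose that $R^2\max_jt_j\to0$ and $R^2\|x-x'\|^2\sum_jt_j^2=O(D_n)$, where $D_n\to\infty$. Then, under $Q_x$,
\[
\log\frac{dQ_x}{dQ_{x'}}\le\frac14\|xx^\top-x'x'^\top\|_F^2\sum_{j=1}^m\omega_jt_j^2+\Xi,\qquad\E|\Xi|=o(D_n).
\]
\end{lemma}

\begin{proof}
Condition on the first $j-1$ residuals and work in the range of $\Pi=\Pi_{j-1}$. Put $\mu=\sqrt{t_j}\,\Pi x$, $\mu'=\sqrt{t_j}\,\Pi x'$, $v=\mu'-\mu$ and $\varrho=t_jR^2$. We claim that the conditional log-likelihood ratio $\ell_j$ of the $j$th residual has conditional moments
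\begin{equation}\label{incr}
\E\ell_j\le\tfrac14\|\mu\mu^\top-\mu'\mu'^\top\|_F^2+C\varrho^2\|v\|^2,\qquad\operatorname{var}\ell_j\le C\varrho\|v\|^2 .
\end{equation}

For random signs, $\ell_j=f(\mu)-f(\mu')$, where $f(w)=\log\cosh(w^\top y)-\|w\|^2/2$ and $y$ is the residual. By evenness we may take $y\sim N(\mu,I)$. The score $\nabla f(\mu)$ has mean zero. For $w=\mu+tv$, $0\le t\le1$,
\begin{align*}
-\E\,v^\top\nabla^2f(w)v&=\|v\|^2-\E(v^\top y)^2+\E(v^\top y)^2\tanh^2(w^\top y)\\
&\le-(v^\top\mu)^2+\|v\|^2\|w\|^2+2(v^\top w)^2+C\varrho^2\|v\|^2 ,
\end{align*}
by $|\tanh z|\le|z|$ and the formula for Gaussian fourth moments. Integrating the main terms against $(1-t)\,dt$, as in Taylor's formula, gives
\[
\tfrac12\{\|v\|^2\|\mu\|^2+(v^\top\mu)^2\}+\|v\|^2v^\top\mu+\tfrac14\|v\|^4=\tfrac14\|\mu\mu^\top-\mu'\mu'^\top\|_F^2 .
\]
The variance bound follows from $|v^\top\nabla f(w)|\le|v^\top y|\,|w^\top y|+|v^\top w|$.

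In the Gaussian case, $\ell_j=\frac12\sum_k\{h_kg_k^2-\log(1+h_k)\}$ with independent standard normal $g_k$. Here the $h_k$ are the eigenvalues of $B(\mu\mu^\top-\mu'\mu'^\top)B$, with $B=(I+\mu'\mu'^\top)^{-1/2}$. Since $|h_k|\le\varrho$ and $\sum h_k^2\le\|\mu\mu^\top-\mu'\mu'^\top\|_F^2\le4\varrho\|v\|^2$, (\ref{incr}) holds again.

Now sum over $j$. The martingale part has $L^2$-norm $O(\sqrt{D_n})$, and the terms $C\varrho^2\|v\|^2$ add up to $o(D_n)$. The main terms equal $\frac14t_j^2\tr(F\Pi_{j-1}F\Pi_{j-1})$, where $F=xx^\top-x'x'^\top$. Apply Lemma~\ref{lem:proj} conditionally on $\bb$, noting that $\E\Lambda_m=o(n)$. The compression of $\Pi_{j-1}$ to a plane containing $x$ and $x'$ is $(1-j/n)I+o_P(1)$, uniformly in $j$. So the trace equals $(\omega_j+o_P(1))\|F\|_F^2$, with a bounded $o_P(1)$ term. As $\|F\|_F\le2R\|x-x'\|$, the total error is $o(D_n)$ in $L^1$.
\end{proof}

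\section{Proofs of statements in Sections \ref{sec:common} and \ref{sec:comp}}

\begin{proof}[Proof of Theorem \ref{th:up}]
Let $S$ be the support of $\etab$. In this proof we write $s$ for $|S|$. This preserves the signal condition, and $\log s=(1-\beta)\log n+O(1)$. Put $u=\one_S/\sqrt s$ and decompose
\[
W_\pi=\alpha_\pi uu^\top+uv_\pi^\top+v_\pi u^\top+N_\pi,\qquad v_\pi\perp u,\quad N_\pi u=0 .
\]
By (\ref{norms}), $\|N_\pi\|_F\le\|W_\pi\|_F=n$, and $\|W_\pi\|$, $\|N_\pi\|$ and $|\tr N_\pi|$ are at most $G\sqrt n$. Also $|\mathcal W|\le(G+1)^G=n^{o(1)}$, and $\mathcal W$ contains the vector $\one$ of ones. Define
\[
\alpha^*=\max_\pi\alpha_\pi,\qquad\alpha_0=\sqrt{\kappa s\log n},\qquad
\sigma^2=\max\Bigl\{\frac{n^2}{(n-1)^2},\ \max_\pi\frac{\|v_\pi\|^2}{n-2}\Bigr\}.
\]

\emph{Part 1: the signal.} We show that on the event of Lemma~\ref{lem:proj}, for a constant $\epsilon_1>0$,
\begin{equation}\label{signal}
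\alpha^*\ge(1+\epsilon_1)\,\sigma\alpha_0 .
\end{equation}
Let $w_1,\dots,w_{m+1}$ be the eigenvalues (\ref{eig}) divided by $\sqrt{d_\pi}$. This sequence has total variation at most $3G^2\sqrt n$. Put $\phi_j=u^\top\Pi_ju$ for $0\le j\le m$, and $\phi_{m+1}=0$. Then
\[
u^\top W_\pi^ku=\sum_{j=1}^{m+1}w_j^k(\phi_{j-1}-\phi_j),\qquad k=1,2 .
\]
Replace $\phi_j$ by $(n-j)/(n+\Lambda_j)$ for $j\le m$. Summation by parts shows that the error is $O(G^2\sqrt{\log n})=o(\alpha_0)$ for $k=1$, and $O(G^3\sqrt{n\log n})=o(n)$ for $k=2$. Put $\Delta_j=(n+\Lambda_{j-1})^{-1}-(n+\Lambda_j)^{-1}$, so that $\Delta_j\ge0$ and $\sum_j\Delta_j\le1/n$. After the replacement, $\phi_{j-1}-\phi_j$ becomes $(n+\Lambda_{j-1})^{-1}+(n-j)\Delta_j$ for $j\le m$. Hence
\begin{align}
\alpha_\pi&=d_\pi^{-1/2}\sum_j\pi_j\{(n-j)\phi_{j-1}-(n-j+1)\phi_j\}
=d_\pi^{-1/2}\sum_j\pi_j\omega_jn^2\Delta_j+o(\alpha_0),\label{alpha}\\
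\|v_\pi\|^2&\le u^\top W_\pi^2u\le n+G^2n\sum_j(n-j)\Delta_j+o(n).\label{vnorm}
\end{align}

Fix a small $c>0$, and let $j_0$ be the end of the last block contained in $[1,(1-c)n]$. Then $\omega_j\ge c^2$ for $j\le j_0$, and $\omega_j\le4c^2$ for $j_0<j\le m$. By (A),
\[
\I_0:=\sum_{j\le j_0}\omega_j\bar b_j^{\,4}\ge(1-4c^2K)\,\I(\bb).
\]
If $\Lambda_{j_0}\ge cn$, then (\ref{alpha}) gives $\alpha_\one\ge c^3\sqrt n/2-o(\alpha_0)$, which is of larger order than $\alpha_0$.

Otherwise, $n^2\Delta_j\ge sb_j^2/(1+c)^2$ for $j\le j_0$. Let $\pi^0_j=\bar b_j^{\,2}/\max_{k\le j_0}\bar b_k^{\,2}$ for $j\le j_0$, and $\pi^0_j=0$ for $j>j_0$. Round $\pi^0$ up to multiples of $1/G$ to obtain $\pi$. Since $d_{\pi^0}\ge c^2\lfloor m/G\rfloor\gg n/G^2$, we have $\pi\in\mathcal W$ and $d_\pi=(1+o(1))d_{\pi^0}$. On each block up to $j_0$, the $\omega_j$ are constant up to a factor $1+o(1)$. So (\ref{alpha}) gives
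\[
\alpha_\pi\ge(1-o(1))(1+c)^{-2}s\sqrt{\I_0}-o(\alpha_0).
\]

For small $c$, both cases give $\alpha^*\ge(1+2\epsilon_1)\alpha_0$ with some $\epsilon_1>0$. Next, the Cauchy--Schwarz inequality and (\ref{alpha}) with $\pi=\one$ give $\sum_j(n-j)\Delta_j\le(2\alpha^*/\sqrt n)^{1/2}$. Since $G^2(\alpha_0/\sqrt n)^{1/2}\to0$, (\ref{vnorm}) yields $\sigma\le1+o(\alpha^*/\alpha_0)$. This proves (\ref{signal}).

The law of $\YY$ is unchanged when it is multiplied by an independent Haar orthogonal map that fixes $u$, and such a map preserves $\alpha_\pi$ and $\sigma$. From now on we fix a $\YY$ satisfying (\ref{signal}) and use only the randomness of this map. Each fixed vector in $u^\perp$ then has a uniform direction relative to $(v_\pi,N_\pi)$, so Lemma~\ref{lem:sphere} applies in dimension $n-1$.

\emph{Part 2: the first step.} Consider the sets $S'$ with $|S'|=k\le n/\log^3n$ and $|S'\cap S|=r$. Put $y=r/s$ and $z=r/k$, so that the squared cosine between $\one_{S'}$ and $u$ is $yz$. Let $x$ be the logarithm of the number of such sets, plus $5\log n$. Then $x\le\mathcal E(k)$. For the statistic $k^{-1}\one_{S'}^\top W_\pi\one_{S'}$, the variance factor in Lemma~\ref{lem:sphere} is at most
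\[
\sigma^2\{4yz(1-yz)+2(1-yz)^2\}=2\sigma^2(1-y^2z^2).
\]
A union bound shows that, with probability at least $1-n^{-2}$, for all $k$, $r$, $S'$ and $\pi$,
\[
k^{-1}\one_{S'}^\top W_\pi\one_{S'}\le yz\,\alpha^*+2\sigma\sqrt{(1-y^2z^2)x}+CGx/\sqrt n .
\]
By (\ref{signal}) and $\kappa\ge4\beta$, the criterion of the true set is $\alpha^*/\sqrt{\mathcal E(s)}\ge2\sigma(1+\epsilon_1/2)$. The ratio of the criterion of $S'$ to that of $S$ is therefore at most
\begin{equation}\label{ratio}
yz\sqrt{\frac{\mathcal E(s)}{\mathcal E(k)}}+\frac1{1+\epsilon_1/2}\sqrt{\frac{(1-y^2z^2)x}{\mathcal E(k)}}+O(1/G).
\end{equation}

The function $\mathcal E(k)$ increases, $\mathcal E(k)/k$ decreases, and $yz\le\min(k/s,s/k)$. So if $k/s\notin[1/G,G]$, the first term is at most $G^{-1/2}$, and (\ref{ratio}) is less than one.

If $k/s\in[1/G,G]$, the first term equals $t+O(1/G)$, where $t=\sqrt{yz^3}$. There are at most $2^s\binom n{k-r}$ sets, which gives $x/\mathcal E(k)\le1-z+O(1/G)$. Moreover,
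\[
(1-y^2z^2)(1-z)\le(1-yz)(1-z^2)\le(1-t)^2 .
\]
Hence (\ref{ratio}) is at most $t+(1-t)/(1+\epsilon_1/2)+O(G^{-1/2})$. For $S'=\hat S$ the ratio is at least one, which forces $1-t=O(G^{-1/2})$. Thus $|\hat S\triangle S|=O(sG^{-1/2})$. It follows that $\hat\vartheta=\vartheta+o(1)$, that $S$ is a candidate in the second step, and that every candidate there satisfies $|S'\triangle S|\le2sG^{-1/3}$.

\emph{Part 3: the second step.} Write a candidate as $S'=(S\setminus S_-)\cup S_+$, where $S_-\subset S$ and $S_+\cap S=\emptyset$. Now let $k=|S_+|$, $l=|S_-|$, $h=k+l\ge1$ and $e=\one_{S_+}-\one_{S_-}$. Then
\[
\one_{S'}^\top W_\pi\one_{S'}=s(1-l/s)^2\alpha_\pi+T,\qquad T=2(1-l/s)\sqrt s\,v_\pi^\top e+e^\top N_\pi e .
\]
Suppose that $(S',\pi)$ is selected. Comparison with $S$ and Bernoulli's inequality, using $2\hat\vartheta\ge1$ and $h=o(s)$, give
\begin{equation}\label{need}
T\ge s\alpha^*\Bigl\{\Bigl(1+\frac{k-l}s\Bigr)^{2\hat\vartheta}-\Bigl(1-\frac ls\Bigr)^2\Bigr\}\ge\alpha^*\{2\vartheta k+2(1-\vartheta)l-o(h)\}.
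\end{equation}
Fix a small $c>0$. There are at most $n^k$ sets $S_+$ and $s^l$ sets $S_-$. By Lemma~\ref{lem:sphere}, outside an event of probability $3|\mathcal W|s^{-2ch}$, all of them and all $\pi$ satisfy
\[
v_\pi^\top\one_{S_+}\le\sigma\sqrt{2\log n}\,(k+ch),\qquad
-v_\pi^\top\one_{S_-}\le\sigma\sqrt{2\log s}\,(l+ch),\qquad
e^\top N_\pi e\le Ch\sqrt{h\log n}.
\]
The last bound uses $x=2h\log n$ and $G^2x=o(n)$. We have $\sqrt{2s\log n}\le\vartheta\alpha_0$ and $\sqrt{2s\log s}\le(1-\vartheta+o(1))\alpha_0$. Therefore
\[
T\le\sigma\alpha_0\{2\vartheta k+2(1-\vartheta)l+2ch+o(h)\}.
\]
For small $c$, this contradicts (\ref{signal}) and (\ref{need}). Adding up the exceptional events, we obtain
\[
\E|\hat\etab-\etab|\le O(n^{-1})+3|\mathcal W|\sum_{h\ge1}h(h+1)s^{-2ch}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Apply Lemma~\ref{lem:HS} with $\YY_\etab=\etab(\pm\bar b_1,\dots,\pm\bar b_p)+Z$, where the signs are fair and independent. Every $U$ is a diagonal sign matrix times a transposed Cholesky factor, so $\YY_\etab U$ follows a mixture of models from $\mathcal C(\bb)$. It thus suffices to bound the risk of a detector $\psi$ in the family $(Q_\etab)$, with $t_j=\bar b_j^{\,2}$. By (A), $s\sum_jt_j^2=O(\log n)$. The $t_j$ are constant on blocks, so $s\max_jt_j=O(\sqrt{sG\log n/n})\to0$.

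\emph{Case $\kappa=2/\vartheta^2$.} Add the average risk over $|\etab|=s$ to the average risk over $|\etab|=s+1$. The sum is at least the average, over pairs $(\etab,i)$ with $|\etab|=s$ and $\eta_i=0$, of
\begin{equation}\label{pair}
(n-s)\E_{\etab}\psi_i+(s+1)\E_{\etab+e_i}(1-\psi_i).
\end{equation}
Let $Q^t=Q_{\etab+te_i}$. Apply Lemma~\ref{lem:two} with $x=\etab+\vartheta e_i$ and $D_n=\log n$. For $x'=\etab$ and $x'=\etab+e_i$, the main terms are asymptotic to $\frac12\vartheta^2s\I(\bb)$ and $\frac12(1-\vartheta)^2s\I(\bb)$. Since $(1-\vartheta)^2/\vartheta^2=1-\beta$, with $Q^\vartheta$-probability tending to one,
\begin{equation}\label{tilt}
dQ^\vartheta/dQ^0\le n^{1-\epsilon/2},\qquad dQ^\vartheta/dQ^1\le s^{1-\epsilon/2}.
\end{equation}
Changing measure on this event shows that (\ref{pair}) is at least $(1-o(1))s^{\epsilon/2}\to\infty$. By symmetry, the bound is uniform over the pairs.

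\emph{Case $\kappa=4\beta$.} Let $\etab$ be uniform on $\{|\etab|=s\}$. Its mutual information with the data is at most the Kullback--Leibler divergence of $Q_\etab$ from $Q_0$. By Lemma~\ref{lem:two} with $x'=0$ and $D_n=s\log n$, this is at most
\[
\tfrac14s^2\I(\bb)+o(s\log n)\le(1-\epsilon+o(1))\beta s\log n .
\]
We have $\log\binom ns\ge\beta s\log n$, and a Hamming ball of radius $\epsilon\beta s/2$ has at most $(n+1)^{\epsilon\beta s/2}$ points. Fano's inequality for approximate recovery \cite{Duchi} shows that more than $\epsilon\beta s/2$ errors occur with probability at least $1-(1-\epsilon)/(1-\epsilon/2)-o(1)$. The risk is therefore at least $cs$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:even}]
In (i), $\I(\bb)\sim\tau^2d$ and (A) holds with $K=9$, so Theorem~\ref{th:up} applies. In (ii), the risk is unchanged if $\bb$ is replaced by a vector $\bb'$ of the same length with $b_j'^2\propto1/\omega_j$, and it is constant on $\mathcal C(\bb')$. Since $\sum_{j\le p}1/\omega_j=np/(n-p)$, we have $\I(\bb')\sim\tau^2p(1-\gamma)$. Now apply Theorem~\ref{th:low}.
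\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l1}]
Condition (A) is automatic. By the Cauchy--Schwarz and H\"older inequalities,
\[
\|\bb\|_1^4\le\Bigl(\sum_j\bar b_j\Bigr)^4\le\I(\bb)\Bigl(\sum_j\omega_j^{-1/3}\Bigr)^3=(1+o(1))\,r_*n^3\,\I(\bb).
\]
Theorem~\ref{th:up} gives the first claim. Both inequalities are asymptotic equalities for $b_j\propto\omega_j^{-1/3}$, and the members of $\mathcal C(\bb)$ have $\ell_1$-norm at least $\|\bb\|_1$. So Theorem~\ref{th:low} gives the second claim. The third is Corollary~\ref{cor:even}(ii) for a vector with equal coordinates. Finally, with $t=(1-\gamma)^{1/3}$, we have $\gamma/t=(1-t)(1+t+t^2)/t>3(1-t)$.
\end{proof}

\section{Proofs of statements in Section \ref{sec:indiv}}

Here $\lambda\to0$ and $\delta\to0$. Put $P_j=I-\Pi_j$ and $M=M_\one$. Comparing eigenvalues and summing, we find
\begin{equation}\label{ids}
M=\sum_j\nu_jP_j-mI,\qquad\sum_j\nu_j\le2n,\qquad\sum_j\nu_j\frac jn=m,\qquad\sum_j\nu_j\frac jn\Bigl(1-\frac jn\Bigr)=d .
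\end{equation}
Let $P_j(\theta)$ and $M(\theta)$ be computed from the rescaled observations $e^{-\theta_i/2}\Xb_i$. Differentiation of (\ref{def:Psi}) gives
\[
\partial_i\Psi(\theta)=-M(\theta)_{ii},\qquad(\nabla^2\Psi(\theta)h)_i=\sum_{k\ne i}A_{ik}(\theta)(h_i-h_k),\qquad A_{ik}(\theta)=\sum_j\nu_jP_j(\theta)_{ik}^2 .
\]
The Hessian is a graph Laplacian, so $\Psi$ is convex. Also, $\Psi$ is unchanged when a constant is added to all $\theta_i$.

\begin{lemma}\label{lem:sup}
Let $\XX=Z$, $p/\log n\to\infty$ and $\xi_i=M_{ii}/d$. With probability $1-O(n^{-3})$, we have $\|\xi\|^2\le Cn/d$, and $\Psi$ has a minimizer $\hat\theta$ with $\|\hat\theta-\xi\|_\infty\le C\delta^2\lambda$. It is unique up to an additive constant.
\end{lemma}

\begin{proof}
Write $A_{ik}=A_{ik}(0)$. The following three statements hold with probability $1-O(n^{-3})$.

First, Lemma~\ref{lem:sphere} gives $|(P_j)_{ii}-j/n|\le C\sqrt{m\log n}/n$ for all $i,j$. The same bound holds for the distance between $t_{ij}=\sum_{k\ne i}(P_j)_{ik}^2=(P_j)_{ii}\{1-(P_j)_{ii}\}$ and $\frac jn(1-\frac jn)$. By (\ref{ids}),
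\begin{equation}\label{deg}
\|\xi\|_\infty\le C\lambda,\qquad\sum_j\nu_j(P_j)_{ii}\le Cd,\qquad\sum_{k\ne i}A_{ik}=d\,(1+O(\lambda)).
\end{equation}

Second, each vector $((P_j)_{ik}/\sqrt{t_{ij}})_{k\ne i}$ is uniform on a unit sphere. Represent it as a normalized Gaussian vector. Outside an event of probability $O(n^{-5})$, its fourth powers sum to at most $C/n$, and three quarters of its squared coordinates exceed $c/n$. Any two such vectors then have at least $n/3$ of these large coordinates in common. Summing over $j$, we get for all $i\ne i'$
\begin{equation}\label{overlap}
\Bigl(\sum_{k\ne i}A_{ik}^2\Bigr)^{1/2}\le\frac{Cd}{\sqrt n},\qquad
\sum_{k\ne i,i'}\min(A_{ik},A_{i'k})\ge c\sum_j\nu_j\min(t_{ij},t_{i'j})\ge cd .
\end{equation}

Third, $M$ has the law of $ODO^\top$, with $D$ fixed and diagonal and $O$ Haar on $SO(n)$. The Euclidean norm of its diagonal has mean at most $\sqrt{2nd}$ and is $2n$-Lipschitz in $O$ for the Frobenius norm. A $1$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ \cite[Theorem~5.17]{Meckes}. Since $d/\log n\to\infty$, this gives $\|\xi\|^2\le Cn/d$.

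The rest is deterministic. Let $\|\theta\|_\infty=O(\lambda)$, $B=\operatorname{diag}(e^{-\theta_i/2})$ and $Q=(q_1,\dots,q_j)$. Then
\[
P_j(\theta)e_i=e^{-\theta_i/2}BQ(Q^\top B^2Q)^{-1}Q^\top e_i,
\]
so $\|P_j(\theta)e_i-P_je_i\|\le C\lambda\|P_je_i\|$. With (\ref{deg}), this yields
\begin{equation}\label{pert}
\sum_k|A_{ik}(\theta)-A_{ik}|\le C\lambda d .
\end{equation}
Integrate the Hessian from $0$ to $\xi$. By (\ref{deg})--(\ref{pert}) and the Cauchy--Schwarz inequality,
\[
\partial_i\Psi(\xi)=-d\xi_i+\sum_{k\ne i}A_{ik}(\xi_i-\xi_k)+O(\lambda^2d)=O(\sqrt d+\lambda^2d)=O(d\,\delta^2\lambda).
\]

Run the iteration $\theta^{t+1}=\theta^t-g^t/(2d)$, with $g^t=\nabla\Psi(\theta^t)$ and $\theta^0=\xi$. Then $g^{t+1}=\{I-\mathcal H_t/(2d)\}g^t$, where $\mathcal H_t$ is the average Hessian between $\theta^t$ and $\theta^{t+1}$. Suppose that the iterates lie within $\lambda$ of $\xi$ in the sup-norm. By (\ref{deg})--(\ref{pert}), the matrix in braces is stochastic, and the entrywise minimum of any two of its rows has sum at least $c$. It therefore contracts $\max_ig_i-\min_ig_i$ by the factor $1-c$. This oscillation bounds $\|g\|_\infty$, because the entries of a gradient of $\Psi$ sum to zero.

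By induction, the steps have sup-norm at most $C\delta^2\lambda(1-c)^t$. Their sum is $O(\delta^2\lambda)=o(\lambda)$, so the iterates never leave the neighborhood, and they converge to a stationary point. There, (\ref{overlap}) and (\ref{pert}) show that the kernel of the Hessian consists of the constants. Convexity gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up2}]
Put $\theta_i^*=\log(1+\eta_i\tau_i)$, so that $\XX=\operatorname{diag}(e^{\theta^*_i/2})ZL^\top$. Up to a constant, $\Psi(\theta^*+\theta)$ computed from $\XX$ equals $\Psi(\theta)$ computed from $Z$. On the event of Lemma~\ref{lem:sup}, we may thus take $\hat\theta_i=\theta_i^*+\xi_i+O(\delta^2\lambda)$ for all $i$. All but $n/10+c_1s$ of the numbers $\theta_i^*+\xi_i$ are $O(d^{-1/2})$, so the median of $\hat\theta$ is $O(\delta^2\lambda)$. The complementary event contributes $O(n^{-2})$ to the risk.

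By Lemma~\ref{lem:sphere} and (\ref{norms}), each of $\xi_i$ and $-\xi_i$ exceeds $2\sqrt{x/d}+2x/d$ with probability at most $e^{-x}$. For $x=(1+\delta)\log n$, this level is at most $(2+\delta)\lambda+O(\delta^2\lambda)$, which lies below the threshold in (\ref{def:check}) by more than $\delta\lambda/2$. The expected number of false positives is therefore at most $n^{-\delta}+o(1)\to0$.

For some $\epsilon>0$, every anomaly has $\theta_i^*\ge2(1+\epsilon)(1+\sqrt{1-\beta})\lambda$. Taking $x=(1+\epsilon)(1-\beta)\log n$ shows that the expected number of false negatives is at most $c_1se^{-x}+o(1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low2}]
Let $B_\etab=\operatorname{diag}(\sqrt{1+\tau\eta_k})$, and apply Lemma~\ref{lem:HS} with $\YY_\etab=B_\etab Z$. As before, it suffices to show that (\ref{pair}) tends to infinity. The test $\YY\mapsto\psi_i(B_\etab\YY)$ depends only on the projections $\Pi_j$ of $\YY$. It has to distinguish $Z$ from $e_i\bb^\top+Z$, where $\bb\sim N_p(\bm0,\tau I)$.

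Let $Q^t=Q_{\sqrt t\,e_i}$, with Gaussian $b_j$ and $t_j=\tau$. We have $\tau\to0$ and $m\tau^2=O(\log n)$, so Lemma~\ref{lem:two} applies with $x=\sqrt\vartheta\,e_i$ and $D_n=\log n$. For $x'=0$ and $x'=e_i$, the main terms are $\frac14\vartheta^2\tau^2d$ and $\frac14(1-\vartheta)^2\tau^2d$. By assumption, $\tau^2d\le4(1-\epsilon)\vartheta^{-2}\log n$ for some $\epsilon>0$. Hence (\ref{tilt}) holds, and (\ref{pair}) tends to infinity.

If $\psi$ is affine invariant, so is the test above, and its power given $\bb$ depends only on $\|\bb\|$. Condition on $\|\bb\|$, and replace $\bb$ by $(\pm\sqrt{t_j})$ with $t_j\propto1/\omega_j$ and $\sum_jt_j=\|\bb\|^2$. With probability tending to one, $\|\bb\|^2=(1+o(1))p\tau$. On this event, $\max_jt_j=O(\tau)$ and
\[
\sum_j\omega_jt_j^2=\|\bb\|^4\,\frac{n-p}{np}=(1+o(1))\,\tau^2p(1-\gamma).
\]
The same argument, with the random-sign case of Lemma~\ref{lem:two}, completes the proof.
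\end{proof}

\end{document}
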